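# When Collaborative Filtering Is Collaborative: Per-Item Guarantees under Independent Exposure, without Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how popular an item must be before collaborative filtering can serve it. Liu, Baek, and Eliassi-Rad showed that principal component analysis (PCA) neglects unpopular items and specializes in popular ones. We ask whether such failures can be avoided for each individual item.

In our model, ratings of $m$ items have an arbitrary second-moment matrix with diagonal at most $1$ and eigenvalues at least $1/\kappa$, and they satisfy a fourth-moment bound. Each item is rated with its own probability, independently of other items and of the ratings. A user rates at most $d$ items on average. We give a polynomial-time algorithm, *Residual-Weighted PCA*, that builds item embeddings from $m\cdot\mathrm{poly}(d,1/\epsilon,\log\kappa)$ users. After that, **every** item with $\mathrm{poly}(d,1/\epsilon)\log\kappa$ further ratings has expected relative regret at most $\epsilon$. The benchmark is the best linear predictor for each user's history, which is the Bayes predictor for Gaussian ratings. The threshold does not depend on $m$ or on the popularity of other items.

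When predictions use a random half of each history, $\tilde O(d^2/\epsilon^2)$ ratings suffice and $\Omega(d/\epsilon^2)$ are necessary. If exposure is dependent across items, an item can require $\Omega(m)$ ratings.

## 1 Introduction

A recommender can be accurate on average while failing particular items. Liu, Baek, and Eliassi-Rad [1] traced two such failures to PCA. Its leading components omit unpopular items, and they reproduce popular items without relating them to anything else. Their remedy, *Item-Weighted PCA*, helps in experiments and on stylized matrices. A more basic question remains: how much of an unpopular item's disadvantage is due to the algorithm, and how much is forced by its lack of data?

**Collaboration in the long tail.** Consider an artist rated by $N$ listeners in a very large catalog. About $Nd$ other artists have ever been rated alongside this one, and a new listener has typically rated none of them. Any useful prediction must therefore come through users who never rated the artist. An average-case guarantee does not settle whether this is possible, because it may fail on all of that artist's ratings. Existing per-item guarantees assume that a few latent factors describe the whole catalog. We show that this assumption is unnecessary when exposure is independent.

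**Contributions.**

1. We identify four obstructions (Theorem 1).
   - No fixed item-item matrix achieves small regret in general.
   - An item needs $\Omega(d/\epsilon^2)$ ratings of its own.
   - The catalog needs $\Omega(m)$ users, already for $d=1$.
   - Under dependent exposure, a single item can need $\Omega(m)$ ratings.
2. Our main result (Theorem 2) is a popularity threshold that does not depend on catalog size. It assumes independent exposure, a fourth-moment bound, and a number of users linear in $m$. Every item above the threshold is then predicted almost optimally from full histories. No rank, incoherence, or eigengap condition is needed.
3. Under the same assumptions, we obtain the optimal exponent of $\epsilon$ for predictions from half histories (Theorem 3).

Section 2 reviews earlier work. Section 3 gives the model and the obstructions, Section 4 the algorithm, and Section 5 implications and limitations. All proofs are in the Appendix.

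## 2 Related Work

**Fairness of PCA.** Samadi et al. [2] and Tantipongpipat et al. [3] balance reconstruction error across given groups. Liu et al. [1] study items without group labels, and measure collaboration by predicting an item from the others. We adopt that viewpoint and bound the error on new users.

**Weighted dimensionality reduction.** Scaling variables by residual or noise variance is classical in factor analysis [4] and in heteroscedastic PCA [5]. Conditioning on random coordinates to weaken correlations is familiar from correlation rounding [6]. We use both ideas. What is new is that scales measured without a target item are fine enough to predict that item.

**Handling missing data.** Norm-based and online matrix prediction [7, 8, 9] give additive bounds averaged over entries. Cao, Liang, and Valiant [10] estimate a low-rank item Gram matrix from two observations per user. Xi, Yu, and Chen [11] give entry-specific bounds for low-rank matrices under non-uniform sampling. Estimating an unrestricted covariance matrix [13, 14] requires pairs of items to be observed together, which most pairs never are here.

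The closest result for a single target is due to Hazan, Livni, and Mansour [12]. They allow more general missingness than we do. However, their data lie in a subspace on which every observation pattern is injective, with singular values at least $\lambda$. Their general bound uses $m^{O(\lambda^{-1}\log(1/\lambda\epsilon))}$ labeled examples.

| Approach | Structure assumed | Guarantee covers |
|---|---|---|
| Matrix prediction [7, 8, 9] | norm-bounded benchmark | average entry |
| One-sided completion [10] | low rank | average entry |
| Entry-specific completion [11] | low rank | each entry |
| Missing features [12] | low rank, regular patterns | one target, additive error |
| This paper | independent exposure, fourth moments | each item, relative error |

**Log-determinant updates.** Our basic learner is a damped, one-sample form of Gaussian iterative proportional fitting [15]. Its potential function is standard [9, 16]. This learner gives only an average guarantee. Our contribution is the passage from that guarantee to every item.

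## 3 Limits of Collaboration

### 3.1 Preliminaries

Users are independent and identically distributed. Each has a preference vector $x\in\mathbb R^m$ and reveals $x_T$ for a random set $T\subseteq[m]$. We write $C_T$ for a principal submatrix of $C$.

**Assumption 1 (Preferences).** The matrix $C=\mathbb E[xx^\top]$ satisfies $C_{kk}\le1$ and $C\succeq\kappa^{-1}I$, where $\kappa\ge2$. For some $H\ge3$ and all $c\in\mathbb R^m$,
$$\mathbb E(c^\top x)^4\le H(c^\top Cc)^2.$$

Centered Gaussians satisfy the moment bound with $H=3$.

**Assumption 2 (Independent exposure).** The set $T$ is independent of $x$ and contains each item $k$ independently with probability $q_k$. Moreover $\sum_kq_k\le d$, where $d\ge1$.

The popularities $q_k$ are otherwise arbitrary. The algorithm knows $d,H,\kappa$, but not $C$ or $q$.

**Recommendation setup.** To score item $j$ for a new user, we see $x_S$, where $S=T\setminus\{j\}$. A *half history* keeps each element of $S$ independently with probability $1/2$.

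Let $\mathrm{err}_j(S)$ be the mean squared error of the prediction, given $S$ and the trained model. Let
$$\mathrm{opt}_j(S)=\min_c\mathbb E(x_j-c^\top x_S)^2 .$$
This benchmark knows $C$ and chooses its coefficients separately for each $S$.

**Definition 1.** The *regret* of item $j$ is
$$\mathrm{Reg}_j=\mathbb E\left[1-\frac{\mathrm{opt}_j(S)}{\mathrm{err}_j(S)}\right],$$
where the expectation is over training and over $S$.

For a linear predictor, $\mathrm{Reg}_j\le\epsilon^2$ implies $\mathrm{err}_j\le\mathrm{opt}_j/(1-\epsilon)$ with probability at least $1-\epsilon$. This holds however small $\mathrm{opt}_j$ is.

### 3.2 Four Obstructions

The PCA algorithms of [1] fill missing ratings with zeros and predict $\sum_{k\in S}P_{kj}x_k$. We call such a rule, with any matrix $P$, a *fixed filter*.

**Theorem 1.** *For each statement below and each method it covers, there is a Gaussian instance satisfying Assumption 1 on which the bound holds. In (a)–(c), Assumption 2 also holds.*

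*(a) A fixed filter has $\mathrm{Reg}_j\ge1/5$, even with unlimited data. Here $m=3$ and $\kappa=100$.*

*(b) A method given $N\ge d$ raters of $j$, and any number of other users, has $\mathrm{Reg}_j\ge\frac1{120}\sqrt{d/N}$. This holds for full or half histories, with $\kappa=4$ and a suitable $m$.*

*(c) A method given at most $m/2$ users has $\mathrm{Reg}_j\ge1/22$. Here $d=1$ and $\kappa=2m$.*

*(d) Suppose exposure is independent of $x$ but may be dependent across items, with $|T|\le2$. A method given at most $(m-1)/2$ raters of $j$, and any number of other users, has $\mathrm{Reg}_j\ge1/8$. Here $\kappa=2m$.*

### 3.3 Why Popularity Weights Are Not Enough

Let $4\mid m$ and $\rho=1/m$. Half of the items are independent standard Gaussians. The others are
$$x_k=\sqrt{1-\rho^2-\rho^4}\,f_0+\rho\chi_kf_1+\rho^2\omega_k,$$
with independent standard Gaussians $f_0,f_1,\omega_k$ and balanced signs $\chi_k$. All items are equally popular, so all popularity weightings coincide.

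The leading $m/2+1$ population principal components do not depend on the signs. Yet copying an item of the same sign gives error $2\rho^4$, while copying one of the opposite sign gives error above $4\rho^2$. The signs are therefore decisive at the scale of an item's *residual*. This suggests weighting items by their residual variances.

## 4 The Algorithm: Residual-Weighted PCA

### 4.1 Algorithm Description

A *model* is a matrix $\Sigma\succ0$, and it predicts $\hat x_j=\Sigma_{jS}\Sigma_S^{-1}x_S$.

The subroutine LEARN takes an initial model, a step size $\eta$, and a size cap $t$. It reads users in order and skips those with $|T|>t$. For every other user, it adds
$$\eta\left(\Sigma_T^{-1}-\frac{\Sigma_T^{-1}x_Tx_T^\top\Sigma_T^{-1}}{1+\eta\,x_T^\top\Sigma_T^{-1}x_T}\right)\tag{1}$$
to the $T\times T$ block of $\Sigma^{-1}$. It returns the model held just before a uniformly random user.

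The algorithm has four steps, with parameters fixed in Appendix A.3. The first three steps are shared by all items.

1. **Fit the catalog.** Run LEARN from $I$ on $n$ users, obtaining $\Sigma$. Let $w_k$ be the fraction of these users who rated $k$.

2. **Measure residuals.** Let $R_1,\dots,R_L$ be the sets rated by $L$ further users, and let $A=\bigcup_lR_l$. For $k\notin A$, regress $x_k$ on each $x_{R_l}$ under $\Sigma$. Let $l(k)$ give the smallest residual variance $s_k^2$, with coefficients $\beta_k$. Define
$$u_k=(x_k-\beta_k^\top x_{R_{l(k)}})/s_k .$$
Items with the same $l(k)$ form a *class*.

3. **Run weighted PCA.** Let $\hat J$ be block diagonal, with one block per class. Each block is the Gram matrix of the variables $\sqrt{w_k}\,u_k$ under $\Sigma$. Keep the eigenpairs $(\lambda_i,\phi_i)$ of the blocks with $\lambda_i>\tau$. Set
$$v_k=\big(\sqrt{\lambda_i/w_k}\;\phi_{ik}\big)_i,$$
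with $v_k=0$ if $w_k=0$. Since $\hat J_{kk}=w_k$, we have $|v_k|\le1$.

4. **Fit item $j$.** Let $A_j=A\cup\{j\}$, and let $z,z'$ be independent standard Gaussian vectors. Let $\Sigma^{(j)}$ be the covariance of the vector whose $k$-th coordinate is $z_k$ for $k\in A_j$, and otherwise
$$\beta_k^\top z_{R_{l(k)}}+s_k\Big(v_k^\top z'+\sqrt{1-|v_k|^2+\theta}\;z_k\Big).\tag{2}$$
Take $N$ further users who rated $j$. Add independent $\mathcal N(0,\theta s_k^2)$ noise to their ratings of items $k\notin A_j$. Run LEARN from $\Sigma^{(j)}$ on these users, and predict $j$ with the result.

### 4.2 A Guarantee for Every Item

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon<1$. There are parameters with*
$$n+L\le m\cdot\mathrm{poly}(d,H,1/\epsilon,\log\kappa),\qquad N\le\mathrm{poly}(d,H,1/\epsilon)\cdot\log\kappa$$
*such that every item $j$ with $N$ raters available for Step 4 has $\mathrm{Reg}_j\le\epsilon$ on full histories. The shared embeddings $(\beta_k,s_kv_k)$ have expected dimension $\mathrm{poly}(d,1/\epsilon)$. The algorithm uses polynomially many arithmetic operations and symmetric eigendecompositions.*

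The proof has three parts.

- The scales $s_k$ are fine enough. On a typical history, noise well below these scales changes little, even after the target $j$ is added.
- At these scales, the true distribution is close on typical histories to a factor model with the *known* loadings in (2). Only the joint covariance of the factors and of item $j$ is unknown.
- The cost of LEARN is governed by a relative entropy. For this factor model, that cost depends on the number of factors and not on $m$.

### 4.3 A Sharper Rate for Half Histories

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $0<\epsilon<1$ and $t=\lceil6d+\log_2(5/\epsilon)\rceil$. There is a polynomial-time algorithm using $m\cdot\mathrm{poly}(d,H,1/\epsilon,\log\kappa)$ shared users with the following property. Every item with*
$$N=O\big(Ht^2\epsilon^{-2}\log(t\kappa/\epsilon)\big)$$
*further raters has $\mathrm{Reg}_j\le\epsilon$ on half histories, where the benchmark sees the same half.*

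By Theorem 1(b), the exponent of $\epsilon$ cannot be improved.

## 5 Discussion

**Implications for item fairness.** Under our assumptions, once the platform has enough users, an item is limited by its own number of ratings. Its share of all ratings may be arbitrarily small. The item also needs no extra weight in the PCA step. It is enough that the items in its raters' histories are represented at the right precision.

**Limitations.** The polynomials in Theorem 2 have large degree, and we report no experiments. Exposure must be independent of the ratings, which excludes self-selection and most implicit feedback. Theorem 1(d) shows that independence across items cannot simply be dropped. Our guarantees concern squared error, and do not directly cover ranking metrics. Theorem 3 leaves a gap of about a factor $d$, and we do not know whether its rate holds for full histories.

## 6 Conclusions

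Under independent exposure and a fourth-moment bound, collaborative filtering does not need low-rank preferences. With a number of users linear in the catalog size, residual-weighted PCA gives every item above a fixed threshold nearly the accuracy of the best linear predictor. The threshold depends on history length, accuracy, and the moment bound, and only logarithmically on conditioning.

## A Proofs

We regard scalar random variables as vectors, with $\langle X,Y\rangle=\mathbb E[XY]$ and norm $|X|$. Symbols $\omega$ denote fresh independent standard Gaussians.

### A.1 Proof of Theorem 1

**(a)** Let $x_k=\sqrt{0.99}\,\omega+0.1\,\omega_k$ and $q_k=1/2$ for $k\in\{1,2,j\}$. Let $b_1,b_2$ be the filter's coefficients. One of $|1-b_1|$, $|1-b_2|$, $|1-b_1-b_2|$ is at least $1/3$. The corresponding history has probability $1/4$. On it, $\mathrm{err}_j\ge0.11$ and $\mathrm{opt}_j\le0.02$. Hence $\mathrm{Reg}_j\ge\frac14\cdot\frac9{11}>\frac15$.

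In the remaining parts we average over independent uniform signs $\chi_k$.

**(b)** We use Assouad's method. Take $p=\lceil\sqrt{2Nd}\rceil$ independent standard Gaussian items, each of popularity $d/(2p)$. Let $q_j\le1/2$, $\beta^2=1/(2p)$, and
$$x_j=\beta\sum_k\chi_kx_k+\omega/\sqrt2 .$$
The smallest eigenvalue of $C$ is $1-1/\sqrt2>1/4$. The conditional variance of $x_j$ given $x_S$ lies in $[1/2,1]$ and does not depend on the signs.

Flipping one sign changes the law of the data by relative entropy at most $N\cdot\frac d{2p}\cdot4\beta^2\le\frac12$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Given a predictor $f(x_S)$, guess $\chi_k$ by the sign of $\mathbb E[f(x_S)x_k]$. Let $Z$ count the wrong guesses in $S$. Bessel's inequality gives $\mathrm{err}_j-\mathrm{opt}_j\ge\beta^2Z$. Since $\beta^2Z\le1/2$ and $\mathrm{opt}_j\le1$, the regret on $S$ is at least $Z/(3p)$. For either kind of history, $\mathbb EZ\ge\mathbb E|S|/4\ge d/16$. Finally, $p\le2.5\sqrt{Nd}$.

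**(c) and (d)** Let $x_j$ be standard Gaussian, and let $x_k=(\chi_kx_j+\omega_k)/\sqrt2$ for $k\ne j$. The quadratic form of $C^{-1}$ is $x_j^2+\sum_{k\neq j}(\sqrt2x_k-\chi_kx_j)^2$, so $\kappa=2m$ is valid.

Suppose $S=\{k\}$ and the data carry no information about $\chi_k$. Then $\mathrm{opt}_j=1/2$, while the errors under the two signs sum to at least $2$. The conditional regret is therefore at least $1/4$.

For (c), give every item popularity $1/m$. Then $\Pr(|S|=1)\ge1/e$, and a given item is absent from the data with probability at least $1/2$. The regret is at least $1/(8e)>1/22$.

For (d), let each user rate one uniformly random item other than $j$, and independently rate $j$ with some probability. Only users who rate both $j$ and $k$ reveal anything about $\chi_k$. With probability at least $1/2$, there is no such user for the new user's item. ∎

### A.2 Analysis of LEARN

Call $\Sigma$ *$\nu$-accurate on $T$* if $(1-\nu)\Sigma_T\preceq C_T\preceq(1+\nu)\Sigma_T$. This property passes to subsets of $T$. Define
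$$M=\Sigma_T^{-1/2}C_T\Sigma_T^{-1/2},\qquad\delta(\Sigma,T)=\min\{1,\|M-I\|_F^2\}.$$
For $\nu<1$, the inequality $\delta\le\nu^2$ implies $\nu$-accuracy.

**Lemma 1.** *If $\Sigma$ is $\nu$-accurate on $T=S\cup\{j\}$ with $\nu<1$, then $1-\mathrm{opt}_j(S)/\mathrm{err}_j(S)\le\nu^2$. In particular, this quantity is always at most $\delta(\Sigma,T)$.*

*Proof.* The prediction residual has coefficient vector $\Sigma_T^{-1}e_j/(\Sigma_T^{-1})_{jj}$, and $\mathrm{opt}_j=1/(C_T^{-1})_{jj}$. With $u$ the unit vector along $\Sigma_T^{-1/2}e_j$, this gives
$$\mathrm{err}_j/\mathrm{opt}_j=(u^\top Mu)(u^\top M^{-1}u).$$
The spectrum of $M$ lies in $[1-\nu,1+\nu]$, so $M+(1-\nu^2)M^{-1}\preceq2I$. The AM–GM inequality bounds the product by $1/(1-\nu^2)$. ∎

For a comparison matrix $C'\succ0$, define
$$\Phi(C',\Sigma)=\operatorname{tr}(\Sigma^{-1}C'-I)-\log\det(\Sigma^{-1}C')\ge0 .$$
This is twice the relative entropy of $\mathcal N(0,C')$ with respect to $\mathcal N(0,\Sigma)$.

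**Lemma 2.** *Update (1) preserves positive definiteness. Fix $T$ with $|T|\le t$, and let $D$ be the expected change in $\Phi(C',\Sigma)$.*

*(a) If $(1-\zeta)C_T\preceq C'_T\preceq(1+\zeta)C_T$, with $\zeta\le1/8$ and $\eta Ht\le1/64$, then*
$$D\le\eta\big(-\tfrac12\delta(\Sigma,T)+10\zeta t+17\eta Ht^2\big).$$

*(b) If $K^{-1}C_T\preceq C'_T\preceq KC_T$, with $K\ge1$ and $\eta Ht\le1/(64K^2)$, then $D\le8\eta K^3t$.*

*Proof.* Put $z=\Sigma_T^{-1/2}x_T$ and $\Delta=\eta I-\eta zz^\top/(1+\eta|z|^2)$. The new inverse is $\Sigma^{-1/2}(I+Q\Delta Q^\top)\Sigma^{-1/2}$ for a matrix $Q$ with orthonormal columns. Also,
$$I+\Delta=\eta I+(I+\eta zz^\top)^{-1}\succeq(1+\eta)(I+\eta zz^\top)^{-1}\succ0 .$$
This proves positivity, and it gives $\log\det(I+\Delta)\ge|T|(\eta-\eta^2/2)-\eta|z|^2$. The change in $\Phi$ equals
$$\operatorname{tr}(\Delta\Sigma_T^{-1/2}C'_T\Sigma_T^{-1/2})-\log\det(I+\Delta).$$

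Let $\mu=\operatorname{tr}M$ and $F=\|M\|_F^2=\mathbb E[z^\top Mz]$. Expanding in an eigenbasis of $M$ and using the moment bound gives $\mathbb E[z^\top Mz\,|z|^2]\le HF\mu$. By Cauchy–Schwarz,
$$\mathbb E\frac{z^\top Mz}{1+\eta|z|^2}\ge\frac F{1+\eta H\mu}.$$
So whenever $c_-C_T\preceq C'_T\preceq c_+C_T$,
$$\frac D\eta\le(c_++1)\mu-|T|\Big(1-\frac\eta2\Big)-\frac{c_-F}{1+\eta H\mu}.\tag{3}$$
Since $F\ge\mu^2/t$, we also have
$$\frac F{1+\eta H\mu}\ge\frac\mu{t/\mu+\eta Ht}.\tag{4}$$

*(a)* If $\mu>8t$, then (4) is at least $7\mu$, and (3) is at most $-4\mu\le-1$.

Otherwise put $\rho=\zeta+8\eta Ht\le1/4$ and $\nu^2=\|M-I\|_F^2=F-2\mu+|T|$. Then (3) is at most $-\nu^2+\rho F+8\zeta t+t\eta/2$. Substituting $F\le2\nu^2+2t$ proves the claim.

*(b)* If $\mu\ge4K^2t$, then (4) is at least $2K^2\mu$, and (3) is nonpositive. Otherwise (3) is at most $2K\mu\le8K^3t$. ∎

**Lemma 3.** *For $0<\xi\le1/2$, Step 1 can be run with $n=m\log\kappa\cdot\mathrm{poly}(d,H,1/\xi)$ so that, for a fresh $T$,*
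$$\Pr(\Sigma\text{ is not }\xi\text{-accurate on }T)\le\xi^8,\qquad\mathbb E\|w-q\|_1\le\xi^4 .$$

*Proof.* Set $\gamma=\xi^{10}$, $t=\lceil3d/\gamma\rceil$, $\eta=\gamma/(102Ht^2)$, and $n=\lceil6m\log\kappa/(\eta\gamma)\rceil$. Sum Lemma 2(a) over users, with $C'=C$ and $\zeta=0$. Each user is independent of the preceding model, and $\Phi(C,I)\le m\log\kappa$. Hence
$$\mathbb E\,\delta(\Sigma,T)\le\frac{2m\log\kappa}{\eta n}+34\eta Ht^2+\Pr(|T|>t)\le\gamma .$$
Markov's inequality gives the first claim. For the second, $\mathbb E\|w-q\|_1\le\sum_k\sqrt{q_k/n}\le\sqrt{md/n}\le\xi^4$. ∎

### A.3 Proof of Theorem 2

Let $R$ be a rated set. Independent exposure gives $\mathbb E|R|^2\le2d^2$ and $\mathbb E|R|^4\le15d^4$. For any family $\mathcal F$ of sets, it also gives
$$\sum_kq_k\Pr(R\cup\{k\}\in\mathcal F)=\mathbb E\big[|R|\,\mathbf 1_{R\in\mathcal F}\big],\tag{5}$$
$$\sum_{k\ne k'}q_kq_{k'}\Pr(R\cup\{k,k'\}\in\mathcal F)\le\mathbb E\big[|R|^2\,\mathbf 1_{R\in\mathcal F}\big].\tag{6}$$

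Write $s(k\mid R)$ for the distance from $x_k$ to the span of $x_R$. The next lemma says that adding the target rarely pushes a residual below the scale seen on other histories.

**Lemma 4.** *Fix $j$ and $0<\alpha\le1/2$. With probability at least $1-4d\alpha^{1/4}-de^{-\alpha L}$, every $k\in S$ satisfies*
$$\min_ls(k\mid R_l)\le2\,s\big(k\mid(S\setminus\{k\})\cup\{j\}\big).$$

*Proof.* Deleting $j$ from each $R_l$ only increases the left side. So let all random sets, including $R$, have the law of $S$.

Let $\sigma_k$ be the smallest value with $\Pr(s(k\mid R)\le\sigma_k)\ge\alpha$. Then $\Pr(s(k\mid R)<\sigma_k)\le\alpha$. Since $k\in R$ forces $s(k\mid R)=0$, every item with $\sigma_k>0$ has $q_k\le\alpha$.

Except with probability $de^{-\alpha L}$, all $k\in S$ satisfy $\min_ls(k\mid R_l)\le\sigma_k$. It remains to bound the right side from below. Define
$$Y(R)=\{k\notin R\cup\{j\}:\ s(k\mid R\cup\{j\})<\sigma_k/2\}.$$

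Project away the span of $x_R$, and let $a_k$ be the sine of the angle between the projected $x_k$ and $x_j$. Then $s(k\mid R\cup\{j\})=a_k\,s(k\mid R)$. The sine of the angle is a metric on lines. So for distinct $k,k'\in Y(R)$ with $a_{k'}\le a_k$,
$$s(k\mid R\cup\{k'\})\le(a_k+a_{k'})\,s(k\mid R)<\sigma_k .$$
Summing over pairs, and then using (5) and Cauchy–Schwarz,
$$\mathbb E\Big(\sum_{k\in Y(R)}q_k\Big)^2\le\alpha d+2\sum_kq_k\,\mathbb E\big[|R|\,\mathbf 1_{s(k\mid R)<\sigma_k}\big]\le4d^2\sqrt\alpha .$$
The expected number of $k\in S$ with $k\in Y(S\setminus\{k\})$ is therefore
$$\sum_{k:\,\sigma_k>0}\frac{q_k}{1-q_k}\Pr(k\in Y(R))\le4d\alpha^{1/4}.\qquad∎$$

**Parameters.** Put $\epsilon_0=\epsilon/10$ and choose, in this order,
$$t=\lceil d/\epsilon_0\rceil,\quad\theta=\frac{\epsilon_0}{8t},\quad K=\frac{21t}\theta,\quad\zeta=\frac{\epsilon_0^3}{20t},\quad\eta=\frac{\epsilon_0^3}{64HK^2t^2},$$
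$$\alpha=\Big(\frac{\epsilon_0}{8d}\Big)^4,\quad L=\Big\lceil\frac1\alpha\log\frac{2d}{\epsilon_0}\Big\rceil,\quad a=\frac{Ld}{\epsilon_0},\quad\tau=\frac{\epsilon_0^3\zeta^2}{1500\,aLK^5t},$$
$$B=(a+1)\log\kappa+\frac{2d}\tau\Big(1+\log\frac1\tau\Big),\quad N=\Big\lceil\frac{2B}{\eta\epsilon_0^3}\Big\rceil,\quad\xi=\min\Big\{\frac{\tau^2}{7d},\frac{\epsilon_0}{N+1}\Big\}.$$
Step 1 uses Lemma 3 with this $\xi$. Step 4 uses the $\eta$ and $t$ above.

The stated sample sizes and running time follow. The embedding dimension is at most $|A|+\|w\|_1/\tau$, whose mean is at most $Ld+d/\tau$. We now bound the regret of a fixed item $j$.

**Part 1: the shared steps succeed.** For $k,k'\notin A$, call the pair *bad* if $\Sigma$ fails to be $\xi$-accurate on some $R_l\cup\{k,k'\}$. Call $k$ bad if $(k,k)$ is bad. Let $\mathcal E$ be the event that
$$\sum_{k\text{ bad}}q_k+\sum_{\substack{k\ne k'\\(k,k')\text{ bad}}}q_kq_{k'}\le\xi^2,\qquad\|w-q\|_1\le\xi^2,\qquad|A|\le a .$$
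By (5), (6), Lemma 3, and Cauchy–Schwarz, the first quantity has mean at most $6Ld^2\xi^4$. Markov's inequality gives $\Pr(\mathcal E^c)\le7Ld^2\xi^2+\epsilon_0\le2\epsilon_0$.

In Parts 2–5 we fix an outcome of Steps 1–3 in $\mathcal E$. Then $\|w\|_1\le2d$ and $\|w\otimes w-q\otimes q\|_1\le3d\xi^2$.

**Part 2: the discarded components are diffuse.** Let $\bar u_k=0$ if $k$ is bad, and $\bar u_k=u_k$ otherwise. Thus $|\bar u_k|^2\le2$. Let $J$ be the true Gram matrix of all the $\sqrt{w_k}\,\bar u_k$, including entries between classes. Then $\operatorname{tr}J\le4d$.

Within a class, $\langle\bar u_k,\bar u_{k'}\rangle$ differs from the $\Sigma$-inner product of $u_k,u_{k'}$ by at most $\xi$, or by at most $3$ if the pair is bad. So corresponding diagonal blocks of $J$ and $\hat J$ differ in Frobenius norm by at most
$$(4d^2\xi^2+36d\xi^2)^{1/2}\le7d\xi\le\tau^2 .$$

There are $r\le2d/\tau$ retained components. Define
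$$P=\sum_i\phi_i\phi_i^\top,\qquad f_i=\lambda_i^{-1/2}\sum_k\phi_{ik}\sqrt{w_k}\,\bar u_k,\qquad g_k=v_k^\top f .$$
Within each class, the Gram matrix of the $f_i$ is within $\tau$ of the identity in operator norm. Each $v_k$ is supported on one class, so
$$\big||g_k|^2-|v_k|^2\big|\le\tau,\qquad|g_k|^2\le2.\tag{7}$$

The variables $\sqrt{w_k}\,g_k$ have Gram matrix $PJP$. The variables $\sqrt{w_k}(\bar u_k-g_k)$ have Gram matrix $(I-P)J(I-P)$. The latter is positive semidefinite, with at most $L$ diagonal blocks, each of norm at most $\tau+\tau^2$. Its norm is therefore at most $2L\tau$.

Let $\Pi$ project onto the span of $x_{A_j}$, which has dimension at most $a+1$. It follows that
$$\sum_kw_k|\Pi(\bar u_k-g_k)|^2\le2L\tau(a+1),$$
$$\|J-PJP\|_F^2\le2\|(I-P)J^{1/2}\|^2\operatorname{tr}J\le16dL\tau .$$

For a history $S$, with all sums over $S\setminus A$, define
$$Z_S^2=\sum_k|\Pi(\bar u_k-g_k)|^2+\sum_{k\ne k'}\big(\langle\bar u_k,\bar u_{k'}\rangle-\langle g_k,g_{k'}\rangle\big)^2 .$$
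The summands are at most $8$ and $16$, respectively. So replacing $w$ by $q$ in the preceding bounds costs at most $56d\xi^2\le\tau$. We obtain
$$\mathbb E\,Z_S^2\le21aL\tau.\tag{8}$$

**Part 3: a comparison model close to $\Sigma^{(j)}$.** In the definition of $\Sigma^{(j)}$, replace $(z_{A_j},z')$ by $(x_{A_j},\,f+\sqrt\tau\,\omega)$. Keep the other coordinates of $z$ independent. Let $\Gamma$ be the Gram matrix of the substituted variables, and let $C'\succ0$ be the resulting $m\times m$ Gram matrix.

By Schur complements, $\det\Gamma\ge\kappa^{-(a+1)}\tau^r$. Also $\operatorname{tr}(\Gamma-I)\le2\tau r\le r$. Relative entropy cannot increase when the same linear map and independent noise are applied to both distributions. Hence
$$\Phi(C',\Sigma^{(j)})\le\Phi(\Gamma,I)\le B.\tag{9}$$

**Part 4: the comparison model fits the data.** Let $\tilde C$ be the second-moment matrix of the noised ratings in Step 4. Suppose $S$ has no bad item and $T=S\cup\{j\}$ has size at most $t$.

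For $c\in\mathbb R^T$, put $b_k=c_ks_k$ for $k\in S\setminus A$. There is a variable $h$ in the span of $x_{A_j}$ such that
$$V:=c^\top\tilde C_Tc=\Big|h+\sum b_ku_k\Big|^2+\theta|b|^2,$$
$$V':=c^\top C'_Tc=\Big|h+\sum b_kg_k\Big|^2+\tau\Big|\sum b_kv_k\Big|^2+\sum b_k^2(1-|v_k|^2)+\theta|b|^2 .$$

Both $V$ and $V'$ are at least $\theta|b|^2$. Both $|\sum b_ku_k|$ and $|\sum b_kg_k|$ are at most $\sqrt{2t}\,|b|$. So each of $V,V'$ is at most twice the other plus $19t|b|^2$, which gives
$$K^{-1}\tilde C_T\preceq C'_T\preceq K\tilde C_T.\tag{10}$$

For a finer bound, note that $|h|\le3\sqrt{tV/\theta}$. Expand the squares, and use (7) and $\big||u_k|^2-1\big|\le\xi$. This gives
$$|V'-V|\le2|h||b|Z_S+(Z_S+\tau+\xi+\tau t)|b|^2\le K(Z_S+\tau)V.\tag{11}$$

Call $S$ *fine* if $Z_S\le\zeta/(2K)$. Since $\tau\le\zeta/(2K)$, fine sets satisfy $|V'-V|\le\zeta V$. By (8), a history fails to be fine with probability at most
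$$\pi_0=84aL\tau K^2/\zeta^2 .$$

**Part 5: learning item $j$.** Consider an idealized run in which bad items are deleted from the $N$ training histories and from the test history. It coincides with the real run except with probability $(N+1)\xi^2\le\epsilon_0$. Deleting items does not increase $Z_S$.

By Assumption 2, conditioning on a user having rated $j$ does not change the law of $(x,S)$. Adding independent Gaussian noise preserves the moment bound, because $H\ge3$. So Lemma 2 applies with $\tilde C$ in place of $C$.

Use part (a) of that lemma on fine sets, and part (b), through (10), on the others. Let $\tilde\delta$ be the value of $\delta$ for the output on the test set, measured against $\tilde C$. Summing over users and using (9),
$$\mathbb E\big[\tilde\delta\,\mathbf 1_{|T|\le t}\big]\le\frac{2B}{\eta N}+20\zeta t+34\eta Ht^2+17K^3t\pi_0\le4\epsilon_0^3 .$$
Also $\Pr(|T|>t)\le\epsilon_0$. So in the idealized run, except with probability $5\epsilon_0$, we have $|T|\le t$ and the output is $\epsilon_0$-accurate for $\tilde C$ on $T$.

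**Part 6: removing the noise.** The conclusion of Lemma 4 fails with probability at most $\epsilon_0$. Suppose it holds, $|T|\le t$, and $S$ has no bad item. Then each $k\in S\setminus A$ satisfies
$$s_k^2\le2\min_ls(k\mid R_l)^2\le8\,s(k\mid T\setminus\{k\})^2 .$$
For every $c$ and $k$, we have $c^\top C_Tc\ge c_k^2\,s(k\mid T\setminus\{k\})^2$. Therefore
$$C_T\preceq\tilde C_T\preceq(1+8\theta t)C_T=(1+\epsilon_0)C_T .$$

The failure probabilities total at most $2\epsilon_0+\epsilon_0+5\epsilon_0+\epsilon_0=9\epsilon_0$. Outside these events, the output is $2\epsilon_0$-accurate for $C$ on $T$. Lemma 1 gives
$$\mathrm{Reg}_j\le9\epsilon_0+4\epsilon_0^2\le\epsilon.\qquad∎$$

### A.4 Proof of Theorem 3

If a model is accurate on *pairs* of histories, the target can be inserted without changing any other item.

**Lemma 5.** *Let $0<\theta\le1/200$ and $S_1,\dots,S_N\subseteq[m]\setminus\{j\}$. Suppose $\Sigma$ is $\theta^3/(20N)$-accurate on every $S_a\cup S_b$. Let $\Sigma^\circ$ be $\Sigma$ with row and column $j$ replaced by those of $I$. Then some $C'\succ0$ satisfies*
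$$\Phi(C',\Sigma^\circ)\le1+\log(\kappa/\theta)$$
*and, for each $T=S_a\cup\{j\}$,*
$$(1-17\theta)C_T\preceq C'_T\preceq(1+17\theta)C_T .$$

*Proof.* Take vectors $x'_k$, for $k\ne j$, with inner products given by $\Sigma$. Extend $x_k\mapsto x'_k$ linearly. Let $U_a$ be the span of $x_{S_a}$, and let $\xi=\theta^3/(10N)$. For $X,Y\in U_a+U_b$,
$$|\langle X',Y'\rangle-\langle X,Y\rangle|\le\xi|X||Y|.\tag{12}$$

Let $y_a$ be the projection of $x_j$ onto $U_a$, and let $\sigma_a=|x_j-y_a|$. Relabel so that $\sigma_1$ is smallest. Put
$$r=\frac{x_j-y_1}{\sigma_1},\qquad g_a=\frac{y_1-y_a}{\sigma_a},\qquad\rho_a=\frac{\sigma_1}{\sigma_a}.$$
Then $|y_a-y_b|\le\sigma_a+\sigma_b$ and $|g_a|\le2$. The vector $r_a=g_a+\rho_ar=(x_j-y_a)/\sigma_a$ has unit length and is orthogonal to $U_a$.

*Comparing Gram matrices.* Let $\mathcal I=\{a:\rho_a\ge\theta\}$. For $a,b\in\mathcal I$, the map changes inner products as follows.

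- Between unit vectors of $U_a$ and $U_b$, the change is at most $\xi$.
- Between $g_a$ and a unit vector of $U_b$, it is at most $4\xi/\theta$. To see this, write $\sigma_ag_a=(y_1-y_b)+(y_b-y_a)$ and apply (12) to each term.
- Between $g_a$ and $g_b$, it is at most $6\xi/\theta$. To see this, apply (12) to each term on the right of
$$2\sigma_a\sigma_b\langle g_a,g_b\rangle=|y_1-y_a|^2+|y_1-y_b|^2-|y_a-y_b|^2 .$$

On $\bigoplus_{a\in\mathcal I}(U_a\oplus\mathbb R)$, define the linear map $F:(X_a,c_a)_a\mapsto\sum_a(X_a+c_ag_a)$. Define $F'$ in the same way with primed vectors. The three bounds give
$$\|F^*F-F'^*F'\|\le10N\xi/\theta=\theta^2 .$$

*Inserting the target.* Put $p=F^*r$ and $G=F'^*F'+\theta^2I$. Then $pp^*\preceq F^*F\preceq G$, so $p^*G^{-1}p\le1$. The vector $r'_0=F'G^{-1}p$ therefore satisfies
$$|r'_0|\le1,\qquad|F'^*r'_0-p|=\theta^2|G^{-1}p|\le\theta.\tag{13}$$
Add a component in a new orthogonal direction to obtain $r'$ with $|r'|^2=1+\theta$. Set $x'_j=y'_1+\sigma_1r'$, and let $C'$ be the Gram matrix of all the $x'_k$.

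*Checking each history.* The quantity $\rho_a|\langle r',X'\rangle-\langle r,X\rangle|$ is at most $3\theta$ for unit $X\in U_a$, and at most $6\theta$ for $X=g_a$. For $a\in\mathcal I$ this follows from (13). For $a\notin\mathcal I$ it follows from $\rho_a<\theta$ and Cauchy–Schwarz.

Now use the orthogonal decomposition $U_a\oplus\mathbb Rr_a$. The two diagonal blocks of the Gram matrix change by at most $\xi$ and $4\xi+13\theta$. The off-diagonal block changes by at most $2\xi+3\theta$. So the total change has norm at most $6\xi+16\theta\le17\theta$.

Finally, let $\sigma'$ be the distance from $x'_j$ to the span of the other $x'_k$. Then $\sigma'^2\ge\theta\sigma_1^2\ge\theta/\kappa$, and
$$\Phi(C',\Sigma^\circ)=C'_{jj}-1-\log\sigma'^2\le1+\log(\kappa/\theta).\qquad∎$$

To prove Theorem 3, set
$$\theta=\frac\epsilon{1700t},\qquad\eta=\frac\epsilon{170Ht^2},\qquad N=\Big\lceil\frac{10(1+\log(\kappa/\theta))}{\eta\epsilon}\Big\rceil .$$
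Run Step 1 using Lemma 3 with $\xi=\theta^3/(20N)$. Take half histories $S_1,\dots,S_N$ of $N$ further raters of $j$. Run LEARN from $\Sigma^\circ$ on the sets $S_a\cup\{j\}$, with step size $\eta$ and cap $t$.

The union of two independent half histories contains each item $k$ independently with probability at most $q_k$. It can therefore be coupled to lie inside a fresh rated set. So the hypothesis of Lemma 5 fails with probability at most $N^2\xi^8\le\epsilon/5$.

When the hypothesis holds, condition on $\Sigma$ and on all the sets. This fixes $C'$ and leaves the law of the ratings unchanged. Sum Lemma 2(a) with $\zeta=17\theta$, and then remove the conditioning. Each $S_a$ is independent of the model that precedes it, and a Chernoff bound gives $\Pr(|S_a|\ge t)\le2^{-t}\le\epsilon/5$. By Lemma 1,
$$\mathrm{Reg}_j\le\frac\epsilon5+\frac\epsilon5+\frac{2(1+\log(\kappa/\theta))}{\eta N}+340\theta t+34\eta Ht^2\le\epsilon.\qquad∎$$
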